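\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}
\newcommand{\mm}{\mathfrak m}
\newcommand{\Sc}{\mathbb S}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Invariants and geometry of common-diagonal-effect mixture models for contingency tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the models for two-way contingency tables that mix $r$
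independence distributions with a fixed distribution on $n$ diagonal
cells. For $n\ge 2r+2$ we prove that the ideal of invariants is
generated by explicit signed sums of minors of size $r+1$, and we
show that this threshold is sharp. The tables may be square,
rectangular or symmetric. We also find the generators for square
tables of size $n=2r+1$, and the singular locus, Hilbert series and
depth for all $n\ge 2r+1$. The case $r=1$ disproves and corrects a
conjecture of Bocci, Carlini and Rapallo.
\end{abstract}

\section{Introduction}

The joint distribution of two categorical variables with $I$ and $J$
levels is a point of the simplex
\[
\Delta=\Big\{P=(p_{i,j})\in\mathbb R^{I\times J} \ : \ p_{i,j}\ge 0,\
\sum_{i,j}p_{i,j}=1\Big\}.
\]
A model selects some of these points, and the polynomials that vanish
on all of them are its invariants. For a toric model the ideal of
invariants can be read from a Markov basis. No such tool exists for
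mixture models, where it is usually much easier to exhibit invariants
than to prove that a list of them is complete.

Common-diagonal-effect models add a single parameter to independence,
in order to account for an excess of probability on the diagonal, as
in the study of agreement between two raters. A Markov basis for the
toric version is given in \cite{HTY}. The mixture version consists of
the tables $\alpha uv^t+(1-\alpha)\Id/I$. Theorem 5.1 of \cite{BCR}
provides five families of invariants for it, and the authors
conjecture that these families define the model for every $I$.

In this paper we allow any number $r$ of independence components, and
we replace $\Id/I$ with a fixed matrix $D$ of rank $n$. The
corresponding variety is the cone over the projection, with center
$D$, of the variety of matrices of rank at most $r$.

The closest results known to us come from the theory of projections.
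For $r=1$ and $n\ge3$, Theorem 3.1 of \cite{AK}, which extends work of
\cite{AR}, shows that the ideal is generated in degree at most $3$ and
determines its Hilbert function. It does not decide whether cubics are
needed, and it applies only to varieties defined by quadrics, which
excludes $r\ge2$. The influence of the rank of the center on the
syzygies of a projection is studied for elliptic curves in \cite{HP},
where the higher-dimensional case is raised as a problem. When
$D=\Id$ we are dealing with matrices that have a large eigenspace.
Their ideal is found for $3\times3$ matrices in \cite{Dom}, and
equations for small symmetric matrices appear in \cite{Wei}.

Our main aim is to find all the invariants, for every $r$. We prove
that for $n\ge2r+2$ the prime ideal of the model is generated by the
linear combinations of minors of size $r+1$ that do not change when a
multiple of $D$ is added to the table. For $r+2\le n\le 2r+1$ these
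polynomials do not even define the variety as a set. The same holds
for symmetric tables. As a by-product we obtain the ideal of
probabilistic principal component analysis with $r$ components in
dimension at least $2r+1$; see \cite{DMW} for the geometry of that
model.

In Section \ref{basic} we collect the facts on minors that we need.
In Section \ref{models} we define the models, show that the conjecture
of \cite{BCR} fails for every $I\ge4$, and prove the main result,
Theorem \ref{main}. Section \ref{geometry} deals with the geometry of
the models. Finally, in Section \ref{square} we treat square tables of
size $2r+1$, and we give a complete system of equations and
inequalities for the original model with $r=1$.

Our results leave open the generators in the range $n\le2r$, where a
point of the variety need not determine the weight of $D$. The higher
syzygies are another natural subject for further work.

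\section{Basic facts on minors and their relations}\label{basic}

We treat two cases together. In the \emph{general case} $P=(p_{i,j})$
is an $I\times J$ matrix of indeterminates, with $I\le J$. In the
\emph{symmetric case} $I=J$, $p_{i,j}=p_{j,i}$, and all tables are
symmetric. Let $S=\C[p]$, with its standard grading, and let $\mm$ be
the ideal generated by the indeterminates. We write
$[i_1\ldots i_k|j_1\ldots j_k]=\det(p_{i_a,j_b})$, and
$M_k\subset S_k$ for the span of these minors. Let $m_k=\dim M_k$, and
let $\delta_k$ be the dimension of the variety of matrices of rank at
most $k$. In the general and in the symmetric case, respectively,
\begin{align*}
m_k&=\tbinom Ik\tbinom Jk, & \delta_k&=k(I+J-k),\\
m_k&=\tbinom Ik^2-\tbinom I{k-1}\tbinom I{k+1}, & \delta_k&=k(2I-k+1)/2 .
\end{align*}

The resolutions in the next statement are due to \cite{Las} and
\cite{JPW}. For the whole statement see \cite{Wey}, Sections 6.1 and
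6.3. We also refer to that book for the Schur functors $\Sc_\lambda$
and the formulas of Pieri and Cauchy.

\begin{theorem}\label{known}
Let $1\le k\le I$. The ring $S/(M_k)$ is a normal Cohen--Macaulay
domain, and its variety is smooth at the matrices of rank $k-1$. The
minimal free resolution of the ideal $(M_k)$ begins with
\[
S(-k-2)^{b_2}\longrightarrow S(-k-1)^{b_1}\longrightarrow
S(-k)^{b_0}\longrightarrow (M_k)\longrightarrow 0 .
\]
In the general case the Castelnuovo--Mumford regularity of $S/(M_k)$
is $(k-1)(I-k+1)$.
\end{theorem}

It is convenient to encode minors in an exterior algebra. Let $V$ and
$W$ be vector spaces with bases $x_1,\ldots,x_I$ and $y_1,\ldots,y_J$,
let $U=V\oplus W$, and let $\Lambda$ be the exterior algebra of $U$.
We denote by $\partial_{x_i}$, $\partial_{y_j}$ the odd derivations of
$\Lambda$ dual to the basis. A matrix $X$ defines the operator
\[
A_X=\sum_{i,j}X_{i,j}\,\partial_{y_j}\partial_{x_i}.
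\]
These operators commute with each other and with all
$\partial_{x_i}$, $\partial_{y_j}$. If an element of $U$ acts by left
multiplication, then
\begin{equation}\label{comm}
[A_X,x_i]=\sum_jX_{i,j}\partial_{y_j},\qquad
[A_X,y_j]=-\sum_iX_{i,j}\partial_{x_i}.
\end{equation}
For $\varphi\in\Lambda^{2k}$ put $\br\varphi=A_P^k\varphi/k!$, so that
\[
\br{x_{i_1}y_{j_1}\cdots x_{i_k}y_{j_k}}=[i_1\ldots i_k|j_1\ldots j_k].
\]

In the general case let $H=\C^*$ act with weight $1$ on $V$ and weight
$-1$ on $W$. In the symmetric case let $H=SL_2$ act in the standard
way on each pair $(x_i,y_i)$. In both cases $H$ commutes with $A_X$
for every table $X$, so the map $\br\cdot$ is $H$-invariant. Moreover,
\begin{equation}\label{iso}
\br\cdot:(\Lambda^{2k})^H\longrightarrow M_k\quad\text{is an isomorphism.}
\end{equation}
Indeed, the map is onto because $H$ is reductive. Its source is
$\Lambda^kV\otimes\Lambda^kW$ in the general case and, by Cauchy's
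formula, $\Sc_{(2^k)}V$ in the symmetric case. This is zero or
irreducible under $GL(V)\times GL(W)$, respectively $GL(V)$, so the
map is injective.

Let $\mu:S_1\otimes M_k\to S_{k+1}$ be the multiplication, and define
$\rho:U\otimes\Lambda^{2k+1}\to S_1\otimes M_k$ by
\[
\rho(x_i\otimes\varphi)=\sum_jp_{i,j}\otimes\br{\partial_{y_j}\varphi},\qquad
\rho(y_j\otimes\varphi)=-\sum_ip_{i,j}\otimes\br{\partial_{x_i}\varphi}.
\]
Evaluating the first factor of $\rho(u\otimes\varphi)$ at a table $X$
gives $\br{[A_X,u]\varphi}$. In particular $\rho$ is $H$-invariant.
Since $A_P^{k+1}\varphi=0$ for $\varphi\in\Lambda^{2k+1}$, we have
$A_P^{k+1}(u\varphi)=(k+1)A_P^k[A_P,u]\varphi$, that is,
\begin{equation}\label{laplace}
\mu\rho(u\otimes\varphi)=\br{u\varphi}.
\end{equation}
This is the Laplace expansion. It is well known that such expansions
account for all linear relations among minors, and we need this fact
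in the following form.

\begin{lemma}\label{relations}
For $1\le k\le I$, the kernel of $\mu$ is contained in
$\rho\big((U\otimes\Lambda^{2k+1})^H\big)$.
\end{lemma}
\begin{proof}
As $\rho$ is $H$-invariant, it suffices to show that $\ker\mu$ lies in
the image of $\rho$.

In the general case
$S_1\otimes M_k=(V\otimes\Lambda^kV)\otimes(W\otimes\Lambda^kW)$, and
each of the two factors splits as
$\Lambda^{k+1}\oplus\Sc_{(2,1^{k-1})}$. This gives four summands, and
the non-zero ones are irreducible and pairwise non-isomorphic. By its
definition, $\rho$ has as image the sum of the three summands with a
factor $\Lambda^{k+1}$. The fourth contains the highest weight vector
$p_{1,1}\otimes[1\ldots k|1\ldots k]$, which is not in $\ker\mu$. The
claim follows.

In the symmetric case Pieri's formula gives
\[
S_1\otimes M_k=\Sc_{(4,2^{k-1})}V\oplus\Sc_{(3,2^{k-1},1)}V\oplus\Sc_{(2^{k+1})}V .
\]
The map $\mu$ is injective on the first summand, as before, and on the
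third, because its image contains $M_{k+1}$. If $k=I$ the second
summand is zero. If $k<I$, then
$\rho(y_1\otimes x_1\cdots x_{k+1}y_1\cdots y_k)$ is non-zero, and it
lies in $\ker\mu$ by \eqref{laplace}. It therefore generates the
irreducible module $\ker\mu$, and the image of $\rho$ is stable under
$GL(V)$.
\end{proof}

\section{Common-diagonal-effect models with several components}\label{models}

Fix a table $D\in\Delta$ of rank $n$ and an integer $r$ with
$1\le r<n$. The case to keep in mind is the uniform distribution on
$n$ diagonal cells.

\begin{definition}
The model $\cM_r(D)$ is the set of the tables
\[
P=\alpha_0D+\sum_{h=1}^r\alpha_h\,u_hv_h^t ,
\]
where $(\alpha_0,\ldots,\alpha_r)$, $u_h$ and $v_h$ are probability
vectors. In the symmetric case we require $u_h=v_h$.
\end{definition}

Non-negative parameters are Zariski dense among the complex ones.
Hence the cone over $\cM_r(D)$ is Zariski dense in
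\[
\cV_r=\{P \ : \ \rk(P+tD)\le r \text{ for some } t\in\C\}.
\]
Let $\cI_r\subset S$ be the ideal of $\cV_r$. Any invariant can be
homogenized by means of $\sum p_{i,j}$, so the invariants of the model
form the ideal $\cI_r+(\sum p_{i,j}-1)$. Our task is thus to find
generators of $\cI_r$.

The model of \cite{BCR}, Section 5, is $\cM_1(\Id/I)$. A simple table
shows that the invariants listed there are not sufficient.

\begin{example}\label{counter}
Let $I\ge4$ and $P=\mathrm{diag}(\frac12,\frac12,0,\ldots,0)$. Every
monomial in the families (a)--(d) of \cite{BCR}, Theorem 5.1, contains
an off-diagonal entry, so these families vanish at $P$. On diagonal
tables the polynomials of family (e) reduce to
\[
(p_{i,i}-p_{j,j})(p_{j,j}-p_{k,k})(p_{k,k}-p_{i,i}),
\]
which also vanishes at $P$. However, $\rk(P+t\,\Id)\ge2$ for all $t$,
so $P\notin\cV_1$. Thus, for the list as printed, the conjecture is
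false for every $I\ge4$. This includes the values $I=4,5$, for which a
computer check was reported.
\end{example}

Let $\nabla=\sum D_{i,j}\,\partial/\partial p_{i,j}$ be the derivative
in the direction of $D$, and let
\[
K_r=\{f\in M_{r+1} \ : \ \nabla f=0\}.
\]
An element of $K_r$ satisfies $f(P)=f(P+tD)$ for all $t$, and so it is
an invariant.

\begin{theorem}\label{main}
The following statements hold both in the general and in the symmetric
case.
\begin{itemize}
\item[(a)] If $n\ge2r+2$, then any basis of $K_r$ is a minimal set of
generators of $\cI_r$, and $\dim K_r=m_{r+1}-m_r$.
\item[(b)] If $n=2r+1$, then $\cI_r$ is generated by $K_r$ together
with forms of degree $r+2$.
\item[(c)] If $r+2\le n\le2r+1$, then the zero set of $K_r$ is
strictly larger than $\cV_r$.
\end{itemize}
Moreover, if $D$ is symmetric and $n\ge2r+1$, the ideal of the
symmetric case is obtained from that of the general case by setting
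$p_{i,j}=p_{j,i}$.
\end{theorem}

The proof has two steps. We first show that $\nabla$ is surjective on
the minors and on a certain space of linear relations among them.
Then we show that these two finite-dimensional facts control $\cI_r$
in all degrees.

After a linear change of coordinates $P\mapsto gPh$, with $h=g^t$ in
the symmetric case, we may assume that $D_{i,i}=1$ for $i\le n$ and
that all other entries of $D$ are zero. We keep this assumption until
the end of Section \ref{geometry}. We write $\nabla$ also for the
operator $A_D$ on $\Lambda$, since
$\nabla\br\varphi=\br{A_D\varphi}$. Split $U=U_0\oplus U_1$, where
$U_0$ is spanned by the $x_i,y_i$ with $i\le n$ and $U_1$ by the other
basis vectors. Let $L$ be the multiplication by
$\sum_{i\le n}x_iy_i$, and let $e$ multiply a monomial of $\Lambda$ by
the number of its factors in $U_0$. On a tensor product
$B\otimes\Lambda$, these operators and the grading refer to the second
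factor. The next lemma is the classical Lefschetz argument from
K\"ahler geometry.

\begin{lemma}\label{lefschetz}
Let $B$ be a finite-dimensional vector space and let
$E\subset B\otimes\Lambda$ be a graded subspace stable under $L$ and
$\nabla$. Then $\nabla:E^{d+2}\to E^d$ is onto for $d<n$. In
particular, $\nabla:M_{r+1}\to M_r$ is onto if $n\ge2r+1$.
\end{lemma}
\begin{proof}
The commutator of $\partial_{y_i}\partial_{x_i}$ with $x_jy_j$ is zero
for $i\ne j$. For $i=j$ it multiplies a monomial by $1$, $0$ or $-1$,
according as the monomial contains none, one or both of $x_i,y_i$.
Hence
\begin{equation}\label{sl2}
\nabla L-L\nabla=n-e .
\end{equation}
The operators $L$ and $\nabla$ are adjoint for the Hermitian product
in which the monomials are orthonormal. So $\nabla L=L\nabla+(n-e)$ is
positive definite on $\Lambda^d$ for $d<n$. It is then injective on
$E^d$, and therefore bijective on $E^d$. For the last assertion take
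$E=\Lambda$ and $d=2r$, and apply $\br\cdot$.
\end{proof}

Define $\varepsilon:S_1\otimes M_k\to M_k$ by
$\varepsilon(\ell\otimes f)=\ell(D)f$, and put
\[
Z_k=\ker\mu\cap\ker\varepsilon .
\]
These are the linear relations among the minors whose coefficients
vanish at $D$. To describe them, define two $H$-equivariant maps
$w,c:U\otimes\Lambda\to\Lambda$ by
\[
w(u\otimes\varphi)=u\varphi,\qquad c(u\otimes\varphi)=[\nabla,u]\varphi ,
\]
and let $N=\ker w\cap\ker c$. From Section \ref{basic} we have
\begin{equation}\label{rho}
\mu\rho(z)=\br{w(z)},\qquad \varepsilon\rho(z)=\br{c(z)},\qquad
\rho(\nabla z)=(1\otimes\nabla)\rho(z).
\end{equation}
It follows that, for $1\le k\le I$,
\begin{equation}\label{ZN}
Z_k=\rho(N^{2k+1}).
\end{equation}
Indeed, $\rho(N^{2k+1})\subset Z_k$ by \eqref{rho}. Conversely, by
Lemma \ref{relations} an element of $Z_k$ equals $\rho(z)$ for some
$H$-invariant $z$. Then $w(z)$ and $c(z)$ are $H$-invariant and are
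killed by $\br\cdot$, so they are zero by \eqref{iso}.

\begin{proposition}\label{lifting}
If $n\ge2r+2$, then $1\otimes\nabla$ maps $Z_{r+1}$ onto $Z_r$.
\end{proposition}
\begin{proof}
By \eqref{rho} and \eqref{ZN}, it suffices to prove that
$\nabla(N^{d+2})=N^d$ for $d<n$ and to take $d=2r+1$. For all
$z\in U\otimes\Lambda$,
\[
w(Lz)=Lw(z),\qquad w(\nabla z)=\nabla w(z)-c(z),\qquad
c(\nabla z)=\nabla c(z).
\]
Hence $N$ is stable under $\nabla$. By \eqref{comm}, $c$ vanishes on
$U_1\otimes\Lambda$, while $[[\nabla,u],L]=-u$ for $u\in U_0$. The
latter gives
\begin{equation}\label{cL}
c(Lz)=Lc(z)-w(z)\qquad\text{for } z\in U_0\otimes\Lambda .
\end{equation}
So $N_0=N\cap(U_0\otimes\Lambda)$ is stable under both $L$ and
$\nabla$, and Lemma \ref{lefschetz} applies to it. When $I=J=n$ we
have $N=N_0$ and the proof is complete.

Otherwise, let $N_1\cong N/N_0$ be the projection of $N$ to
$U_1\otimes\Lambda$. It is stable under $\nabla$, and
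\[
N_1=\{z\in U_1\otimes\Lambda : w(z)\in Y\},\quad\text{where }
Y=\{w(z) : z\in U_0\otimes\Lambda,\ c(z)=0\}.
\]
We claim that $LY\subset Y$. Let $\psi=w(z)$, with
$z\in U_0\otimes\Lambda$ and $c(z)=0$. On $U_0\otimes\Lambda$ the maps
$w$ and $c$ are homogeneous for the grading given by $e$, so we may
assume that $e\psi=a\psi$ with $0\le a\le 2n$. Put
\[
z'=\sum_{i\le n}(x_i\otimes y_i\psi-y_i\otimes x_i\psi).
\]
Then $w(z')=2L\psi$ and
\[
c(z')=\sum_{i\le n}\big(\partial_{y_i}(y_i\psi)+\partial_{x_i}(x_i\psi)\big)=(2n-a)\psi .
\]
By \eqref{cL}, the element $z'+(2n-a)Lz$ is killed by $c$. Its image
under $w$ is $(2n-a+2)L\psi$, which proves the claim.

Thus $N_1$ is stable under $L$ as well. By Lemma \ref{lefschetz},
$\nabla$ is onto in degree $d$ on both $N_0$ and $N/N_0$, and
therefore on $N$.
\end{proof}

We come to the second step. Let $T=S[t]$, with $t$ of degree $1$, let
$Q=P+tD$, and let $\cJ_k\subset T$ be the ideal generated by the
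$f(Q)$ with $f\in M_k$. The entries of $Q$ together with $t$ are a
system of indeterminates for $T$, so Theorem \ref{known} applies to
$\cJ_k$. For $k\le n$ the leading principal $k\times k$ minor of $Q$
is monic in $t$, so $T/\cJ_k$ is a finite $S$-module. In particular
$\cV_r$ is closed and
\[
\cI_r=\cJ_{r+1}\cap S .
\]
As in the theory of partial elimination ideals of \cite{Gre}, we
regard $\cJ_k$ as a graded $S$-module. The following lemma is a
variant of Corollary 2.3 in \cite{AK}, for which we give a direct
proof.

\begin{lemma}\label{tor}
Let $1\le k\le n$.
\begin{itemize}
\item[(a)] The natural map $\cJ_k/\mm\cJ_k\to T/\mm T=\C[t]$ is an
isomorphism in all degrees larger than $k$. In degree $k$,
$\cJ_k/\mm\cJ_k$ is identified with $M_k$ through $f\mapsto f(Q)$.
\item[(b)] $\Tor_1^S(\cJ_k,\C)$ is concentrated in degree $k+1$, where
it equals $Z_k$.
\end{itemize}
\end{lemma}
\begin{proof}
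Let $F_\bullet$ be the minimal free resolution of $\cJ_k$ over $T$. It
is also a free resolution over $S$, so $\Tor^S_\bullet(\cJ_k,\C)$ is
the homology of $F_\bullet/\mm F_\bullet$. By Theorem \ref{known} this
complex begins with
\[
\C[t](-k-2)^{b_2}\xrightarrow{\ t\phi_2\ }\C[t](-k-1)^{b_1}
\xrightarrow{\ t\phi_1\ }\C[t](-k)^{b_0},
\]
and the map from the last term to $T/\mm T$ is $t^k\phi_0$, where the
$\phi_i$ are constant matrices. Near the point $P=0$, $t=1$ the ideal
$\cJ_k$ is the unit ideal, because $\rk D\ge k$. There the complex
$F_\bullet\to T\to0$ is split exact, and so
\[
\C^{b_2}\xrightarrow{\phi_2}\C^{b_1}\xrightarrow{\phi_1}\C^{b_0}
\xrightarrow{\phi_0}\C\longrightarrow0
\]
is exact. In each degree larger than $k$ the cokernel of $t\phi_1$ is
the cokernel of $\phi_1$, which $\phi_0$ maps isomorphically to $\C$.
This proves (a), the assertion in degree $k$ being clear.

The first homology is $\ker\phi_1\otimes\C[t]/(t)$, which lies in
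degree $k+1$. Since $\cJ_k$ is zero below degree $k$, the Koszul
complex identifies this component with the kernel of the
multiplication $S_1\otimes(\cJ_k)_k\to\cJ_k$. As
$\ell(P)=\ell(Q)-t\,\ell(D)$ for $\ell\in S_1$, this map sends
$\sigma\in S_1\otimes M_k$ to
$(\mu\sigma)(Q)-t\,(\varepsilon\sigma)(Q)$. Its kernel is therefore
$Z_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Let $n\ge2r+1$. The derivative $\partial_t:T\to T(-1)$ is $S$-linear
and has kernel $S$. Since $\partial_tf(Q)=(\nabla f)(Q)$, it maps
$\cJ_{r+1}$ into $\cJ_r$. Consider the induced map
\[
\theta:\cJ_{r+1}/\mm\cJ_{r+1}\longrightarrow(\cJ_r/\mm\cJ_r)(-1).
\]
By Lemma \ref{tor}(a), in degree $d>r+1$ it is the bijection
$t^d\mapsto dt^{d-1}$. In degree $r+1$ it is $\nabla:M_{r+1}\to M_r$,
which is onto by Lemma \ref{lefschetz}. So $\theta$ is onto, its
kernel is $K_r$, and $\dim K_r=m_{r+1}-m_r$. Nakayama's lemma holds
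for graded modules that are bounded below, and it shows that
\begin{equation}\label{ses}
0\longrightarrow\cI_r\longrightarrow\cJ_{r+1}
\xrightarrow{\ \partial_t\ }\cJ_r(-1)\longrightarrow0
\end{equation}
is exact. By Lemma \ref{tor}(b), the long exact sequence of $\Tor$
gives the exact sequence
\begin{equation}\label{les}
Z_{r+1}\xrightarrow{\ 1\otimes\nabla\ }Z_r\xrightarrow{\ \beta\ }
\cI_r/\mm\cI_r\longrightarrow K_r\longrightarrow0 ,
\end{equation}
in which the first two terms lie in degree $r+2$. This proves (b). If
$n\ge2r+2$, then $\beta=0$ by Proposition \ref{lifting}, and (a)
follows.

The connecting map $\beta$ sends $\sum\ell_a\otimes f_a$ to the class
of $\sum\ell_ag_a$, where $g_a\in M_{r+1}$ and $\nabla g_a=f_a$.
Indeed, $\sum\ell_a(P)g_a(Q)$ is killed by $\partial_t$, so it equals
its value at $t=0$. Hence $\beta$ commutes with the substitution
$p_{i,j}=p_{j,i}$. In both cases $Z_r=\rho(N^{2r+1})$ and, by
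\eqref{iso}, $K_r=\br{\Lambda^{2r+2}\cap\ker\nabla}$. So the
substitution maps the spaces $Z_r$ and $K_r$ of the general case onto
those of the symmetric case. By \eqref{les} it is onto on
$\cI_r/\mm\cI_r$, which proves the last assertion.

For (c), suppose first that $I=J=n$. By \eqref{sl2},
$L\nabla=\nabla L+(2r+2-n)$ on $\Lambda^{2r+2}$, and this is positive
definite. So $\nabla$ is injective there, and $K_r=0$ by \eqref{iso}.
For arbitrary $I$ and $J$ it follows, by restriction, that $K_r$
vanishes on all matrices supported on the leading $n\times n$ block.
One of them has diagonal entries $1,2,\ldots,n$ and zeros elsewhere.
It is not in $\cV_r$, because $n-1>r$.
\end{proof}

\begin{remark}
For varieties defined by quadrics, the idea of differentiating linear
syzygies in the direction of the center also appears in \cite{Can},
where it gives a criterion for a projected canonical curve to be cut
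out by quadrics.
\end{remark}

We end this section by writing down the generators. Choose $s,q\ge0$
with $s+q=r+1$, distinct rows $a_1,\ldots,a_s$ and distinct columns
$b_1,\ldots,b_s$, such that no index $i\le n$ is both a chosen row and
a chosen column. Let $F$ be the set of the indices $i\le n$ that are
neither. For distinct $i_1,j_1,\ldots,i_q,j_q\in F$, consider
\begin{equation}\label{gens}
\sum_{k_1\in\{i_1,j_1\}}\cdots\sum_{k_q\in\{i_q,j_q\}}
(-1)^{\#\{h\,:\,k_h=j_h\}}\,
[a_1\ldots a_s\,k_1\ldots k_q\,|\,b_1\ldots b_s\,k_1\ldots k_q].
\end{equation}

\begin{proposition}\label{explicit}
If $n\ge2r+2$, the polynomials \eqref{gens} span $K_r$, and hence they
generate $\cI_r$.
\end{proposition}
\begin{proof}
By Theorem \ref{main} it is enough to treat the general case. Put
$\omega_i=x_iy_i$. Up to sign, each monomial of $(\Lambda^{2r+2})^H$
is $x_{a_1}y_{b_1}\cdots x_{a_s}y_{b_s}\prod_{k\in C}\omega_k$, for a
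unique choice of sets of rows and columns as above and of a $q$-subset
$C\subset F$. The operator $\nabla$ keeps the rows and columns, and
replaces $C$ with the sum of its $(q-1)$-subsets. We have
$|F|\ge n-2s\ge2q$. In characteristic zero, the kernel of this map on
the span of the $q$-subsets is the Specht module of shape
$(|F|-q,q)$, see \cite{Jam}, Corollary 17.18. That is, it is spanned
by the products $\prod_h(\omega_{i_h}-\omega_{j_h})$ with distinct
indices. Applying $\br\cdot$ gives \eqref{gens}.
\end{proof}

\begin{remark}
For $I=J=n\ge2r+2$, the ideal is thus generated by $r+2$ polynomials
up to relabelling the levels, and each of them involves exactly $2r+2$
levels. In the symmetric case the covariance matrices
$CC^t+\sigma^2\Id$, with $C\in\mathbb R^{I\times r}$, are Zariski
dense in $\cV_r$. So the same polynomials generate the ideal of
probabilistic principal component analysis with $r$ components.
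\end{remark}

\section{The geometry of the models}\label{geometry}

In this section $n\ge2r+1$. Two matrices of rank at most $r$ cannot
then differ by a non-zero multiple of $D$, so each point of $\cV_r$
determines its value of $t$. The next result measures how far $t$ is
from being a regular function on $\cV_r$.

For $0\le k\le r$ let $R_k=T/\cJ_{k+1}$, which is a polynomial ring in
$t$ over a copy of $S/(M_{k+1})$. Let $h_k(z)$ be the Hilbert series
of $S/(M_{k+1})$, and put $\cV_0=\C D$. For $r=1$ the result is
essentially contained in \cite{AK}. Exact sequences of a similar
shape were introduced for Kalman varieties in \cite{Sam}.

\begin{theorem}\label{geo}
Let $n\ge2r+1$. There is an exact sequence of graded $S$-modules
\begin{equation}\label{norm}
0\longrightarrow S/\cI_r\longrightarrow R_r
\xrightarrow{\ \partial_t\ }R_{r-1}(-1)\longrightarrow0 .
\end{equation}
Moreover:
\begin{itemize}
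\item[(a)] $R_r$ is the normalization of $S/\cI_r$. The singular locus
and the non-normal locus of $\cV_r$ are both equal to $\cV_{r-1}$.
\item[(b)] The Hilbert series of $S/\cI_r$ is
$\big(h_r(z)-z\,h_{r-1}(z)\big)/(1-z)$.
\item[(c)] $S/\cI_r$ has dimension $\delta_r+1$ and depth
$\delta_{r-1}+2$. It is never Cohen--Macaulay.
\item[(d)] In the general case $S/\cI_r$ has projective dimension
$(I-r+1)(J-r+1)-2$ and regularity $r(I-r)$.
\end{itemize}
\end{theorem}
\begin{proof}
The sequence \eqref{norm} is the quotient of the exact sequence
$0\to S\to T\to T(-1)\to0$ by \eqref{ses}, so it is exact. Part (b)
follows at once.

The ring $R_r$ is a normal domain of dimension $\delta_r+1$, finite
over $S/\cI_r$. By \eqref{norm}, the two rings differ exactly over the
support of $R_{r-1}$, which is the proper subvariety $\cV_{r-1}$. Over
the complement of $\cV_{r-1}$ the matrix $Q$ has rank exactly $r$, so
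$R_r$ is smooth there. This proves (a).

The finite $S$-modules $R_r$ and $R_{r-1}$ are Cohen--Macaulay, and
$\delta_r-\delta_{r-1}\ge I-r+1\ge3$. Hence \eqref{norm} shows that
$S/\cI_r$ has exactly two non-zero local cohomology modules:
\[
H_\mm^{\delta_{r-1}+2}(S/\cI_r)\cong H_\mm^{\delta_{r-1}+1}(R_{r-1})(-1),
\qquad
H_\mm^{\delta_r+1}(S/\cI_r)\cong H_\mm^{\delta_r+1}(R_r).
\]
This gives (c), and the Auslander--Buchsbaum formula gives the
projective dimension. By the same isomorphisms and Theorem
\ref{known}, the regularity is the larger of $(r-1)(I-r+1)+2$ and
$r(I-r)$. The second number exceeds the first by $I-2r-1\ge0$.
\end{proof}

\section{Square tables}\label{square}

Now let $I=J=n$ and $D=\Id/I$. Proposition \ref{explicit} gives the
invariants for $I\ge2r+2$, and we consider here the size $I=2r+1$. For
$v_1,\ldots,v_r\in\C^I$ put
\[
\kappa(P;v)=\det\big(v_1,\,Pv_1,\,P^2v_1,\ v_2,\,Pv_2,\ \ldots,\ v_r,\,Pv_r\big).
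\]
This is a minor of Kalman's controllability matrix; see \cite{OS} for
the use of such minors in eigenvector problems. It has degree $r+2$ in
$P$.

\begin{theorem}\label{odd}
Let $I=2r+1$ and $\gamma=\binom{2r+1}{r}$. The ideal $\cI_r$ is
generated by the coefficients of $\kappa(P;v)$ and $\kappa(P^t;v)$,
viewed as polynomials in $v$. In the general case it has
$4r(2r+3)\gamma^2/(r+2)^2$ minimal generators.
\end{theorem}
\begin{proof}
By Theorem \ref{main} we only need to treat the general case. We saw
in the proof of that theorem that $K_r=0$, so $\cI_r$ is generated by
$(\cI_r)_{r+2}$.

We first compute the dimension of this space. Of the four summands of
$S_1\otimes M_k$ in Lemma \ref{relations}, the two mixed ones do not
occur in $S_{k+1}$, by Cauchy's formula. The other two are not killed
by $\mu$. Since $(\cJ_k)_{k+1}\cong S_1M_k\oplus tM_k$, we get
\[
\dim(\cJ_k)_{k+1}=\Big(I\tbinom Ik-\tbinom I{k+1}\Big)^2+\tbinom I{k+1}^2+\tbinom Ik^2 .
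\]
Here $\binom Ir=\binom I{r+1}=\gamma$ and
$\binom I{r+2}=r\gamma/(r+2)$. So \eqref{ses} gives
\[
\dim(\cI_r)_{r+2}=\gamma^2\left(\frac{4(r+1)^4+r^2}{(r+2)^2}-4r^2-1\right)
=\frac{4r(2r+3)\gamma^2}{(r+2)^2}.
\]

If $\rk(P+t\,\Id)\le r$, all the columns in $\kappa(P;v)$ lie in the
sum of the span of $v_1,\ldots,v_r$ and the image of $P+t\,\Id$. This
sum has dimension at most $2r$. Hence the coefficients of
$\kappa(P;v)$ are in $\cI_r$, and the same holds for $\kappa(P^t;v)$.
They are not all zero, as one sees from a nilpotent matrix with Jordan
blocks of sizes $\lambda=(3,2^{r-1})$.

As a function of $(v_1,\ldots,v_r)$, $\kappa$ has multidegree
$\lambda$, and it does not change when a multiple of $v_i$ is added to
$v_j$ with $i<j$. By Cauchy's formula, the functions with these
properties form one copy of the irreducible module
$(\Sc_\lambda\C^I)^*$. Since $\kappa(gPg^{-1};gv)=\kappa(P;v)$ for
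$g\in SL_I$, the coefficients of $\kappa(P;v)$ span a copy of
$\Sc_\lambda\C^I$. By the hook-content formula its dimension is
$2r(2r+3)\gamma^2/(r+2)^2$. The coefficients of $\kappa(P^t;v)$ span
the dual $SL_I$-module, whose highest weight $(3^{r+1},1^{r-1},0)$ is
different from $\lambda$. So the sum of the two spans is direct, and
by dimension it is all of $(\cI_r)_{r+2}$.
\end{proof}

For $r=1$ we recover the number of cubics, $20$, found for $I=3$ in
\cite{BCR}. We can now replace the conjecture of that paper with a
complete description of the model.

\begin{theorem}\label{rankone}
Let $I\ge4$ and consider the general case. The ideal $\cI_1$ is
generated by the quadrics
\begin{gather*}
p_{i,j}p_{k,l}-p_{i,l}p_{k,j},\\
p_{i,j}(p_{k,k}-p_{l,l})-p_{i,k}p_{k,j}+p_{i,l}p_{l,j},\\
(p_{i,i}-p_{j,j})(p_{k,k}-p_{l,l})-p_{i,k}p_{k,i}+p_{j,k}p_{k,j}
+p_{i,l}p_{l,i}-p_{j,l}p_{l,j},
\end{gather*}
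with $i,j,k,l$ distinct, and it has $I^2(I+1)(I-3)/4$ minimal
generators. A table $P\in\Delta$ belongs to $\cM_1(\Id/I)$ if and only
if these quadrics vanish at $P$ and
\[
\tr\Big(\big(P-\tfrac{\tr P}{I}\,\Id\big)^3\Big)\ge0,\qquad
(\tr P)^2\ge\tr(P^2).
\]
\end{theorem}
\begin{proof}
The three families are the polynomials \eqref{gens} for $q=0,1,2$, and
the number of minimal generators is $\binom I2^2-I^2$.

Let $P\in\Delta$ be a zero of the quadrics. Then $P=B+a\,\Id$ with
$\rk B\le1$. The eigenvalue $a$ is real, because its multiplicity is
at least $I-1>I/2$. If $\tau=\tr B$, the remaining eigenvalue is
$a+\tau$, and so
\begin{align*}
\tr\Big(\big(P-\tfrac{\tr P}{I}\,\Id\big)^3\Big)&=\frac{(I-1)(I-2)}{I^2}\,\tau^3,\\
(\tr P)^2-\tr(P^2)&=(I-1)\,a\,(\tr P+\tau).
\end{align*}
As $\tr P=Ia+\tau\ge0$, the two inequalities hold if and only if
$\tau\ge0$ and $a\ge0$. These conditions are clearly satisfied on the
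model.

Conversely, assume that they hold. Since
$B_{i,i}B_{j,j}=p_{i,j}p_{j,i}\ge0$ for $i\ne j$, no two diagonal
entries of $B$ have opposite signs. Thus $\tau\ge0$ implies that all
entries of $B$ are non-negative. A non-negative matrix of rank at most
one is a non-negative multiple of $uv^t$, for some probability vectors
$u$ and $v$. Since the entries of $P$ sum to $1$, $P$ belongs to the
model.
\end{proof}

Only the first of the three families of quadrics appears in
\cite{BCR}. The third one, with $(i,j,k,l)=(1,3,2,4)$, takes the value
$1/4$ on the table of Example \ref{counter}.

\end{document}
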